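# NAIVE MEAN FIELD WITH SIGNED GAINS SIMULATES EVERY ODD, SPECTRALLY INITIALIZED FIRST-ORDER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The damped naive mean-field update $v\leftarrow(1-\alpha)v+\alpha\tanh(\lambda Av)$ stores one vector and has no Onsager term. On a spiked Gaussian Wigner matrix it has been observed to trail approximate message passing (AMP), even with a frozen spectral preconditioner. We show that scheduling its two scalars closes the gap. Take any first-order method that starts from the leading eigenvector, uses a fixed number of matrix products and odd Lipschitz coordinatewise functions of its whole history, and ends in the cube. Some schedule with dampings in $(0,1)$ and gains of both signs reproduces its output to any prescribed mean-square accuracy as $n\to\infty$. The schedule depends on neither the dimension nor the realized matrix. Alternatively, the gain can be frozen at a small positive value if step sizes above one are allowed. With signed gains, $O(\log n)$ steps from a blind seed come arbitrarily close to the Bayes-optimal overlap at every signal strength above the spectral threshold. Without a spike, they come arbitrarily close to the Sherrington–Kirkpatrick energy of incremental AMP. The construction creates a sparse three-valued field and computes in small perturbations of it. It proves existence and gives no practical bound on the schedule's length.

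## 1 INTRODUCTION

First-order methods on random matrices differ in how much of their past they use. AMP subtracts a multiple of an earlier iterate to keep its fields Gaussian (Bayati & Montanari, 2011). Incremental AMP optimizes spin glasses using many earlier iterates (Montanari, 2019). General first-order methods may use the entire history (Celentano et al., 2020). Naive mean field uses only the current vector and one nonlinearity.

Anonymous (2027) studies this last update at constant damping and gain, and tries to improve it with a frozen spectral preconditioner. At $n=2000$ and $\beta=1.5$, the filter raises the cosine reached from a blind seed from 0.394 to 0.752, while AMP reaches 0.829.

**The question.** How far can the uncorrected update be improved without adding memory, a correction term or a filter? We let only its damping and gain vary in time, and determine which vectors it can then reach.

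**Contributions.** Table 1 lists the results by parameter class.

1. **A schedule replaces memory (Sections 3–5).** Theorem 1 approximates the output of every odd, spectrally initialized first-order method that ends in the cube. From the leading eigenvector, a scheduled run is itself an odd first-order method, so this class of targets is the largest possible, up to closure.
2. **Estimation and optimization (Section 3).** Signed schedules approach the Bayes-optimal overlap for every $\beta>1$ (Corollary 1). At $\beta=0$ they match the energy of every Lipschitz first-order method with an independent seed and output in the cube, odd or not (Corollary 2).
3. **What cannot be dropped (Section 6).** Fixed points stay a constant away from Bayes optimality, uniformly over gains and invertible preconditioners (Proposition 3). At $\beta=0$, the simulation fails if dampings are at most one and gains are nonnegative (Proposition 4).

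Table 1: What each class of parameters achieves as $n\to\infty$. Targets lie in the cube.

| Parameters | Seed | Outcome |
|---|---|---|
| $\alpha_t\in(0,1)$, $\lambda_t\in\mathbb R$ | PCA; or blind, with $O(\log n)$ more steps | every odd first-order target (Thm. 1a) |
| $\alpha_t>0$, small constant $\lambda>0$ | PCA | every odd first-order target (Thm. 1b) |
| fixed points, any gain | any computed from $A$ | not Bayes-optimal for $\beta>1$ (Prop. 3) |
| $\alpha_t\in(0,1]$, $\lambda_t\ge0$ | PCA | misses some target at $\beta=0$ (Prop. 4) |

**Related work.** *Reductions to AMP*: general first-order methods reduce to AMP (Celentano et al., 2020), and their trajectories have rigorous effective descriptions (Dandi et al., 2026; Gorini et al., 2026). We know of no earlier reduction from these methods to naive mean field.

*Optimal estimation*: AMP is Bayes-optimal in this model from a spectral start (Montanari & Venkataramanan, 2021) and from a random one (Li, Fan & Wei, 2023). Natural gradient descent on the TAP free energy keeps one vector, but its update contains the Onsager term (Celentano et al., 2023). Failures of naive mean field as a variational approximation are known (Ghorbani et al., 2019; Fan et al., 2021). Proposition 3 is a short variant of them, included for contrast.

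*Control and reversible computation*: our space of available directions is the one in Sussmann's (1973) orbit theorem. Computing a value, using it and undoing the computation comes from Bennett (1973) and Ben-Or & Cleve (1992). Our density arguments follow Cybenko (1989). Approximation theorems for residual networks (Li, Lin & Shen, 2023) choose weight matrices, whereas here the matrix is given and only two scalars are chosen. The new ingredient is a sparse discrete field at which the available directions fill the whole first-order space.

## 2 SETUP

Let $x$ be uniform on $\{-1,+1\}^n$, and let $W$ be an independent GOE matrix with off-diagonal variance $1/n$. For fixed $\beta\ge0$ put $A=(\beta/n)xx^\top+W$. The top eigenvalue and $\|A\|_{\rm op}$ converge to $\mu_*$, which is $\beta+1/\beta$ for $\beta>1$ and $2$ otherwise. A *schedule* is a deterministic finite sequence $(\alpha_t,\lambda_t)_{t<T}$. It defines

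$$v_{t+1}=(1-\alpha_t)v_t+\alpha_t\tanh(\lambda_tAv_t).\tag{1}$$

It is *signed* if $\alpha_t\in(0,1)$ and $\lambda_t\in\mathbb R$.

**Lemma 1 (Normalized field).** *Let $c_t\ne0$, $\alpha_t=1-c_t/c_{t+1}$ and $h_t=c_tAv_t$. Then*

$$h_{t+1}=h_t+(c_{t+1}-c_t)\,A\tanh(\lambda_th_t/c_t).\tag{2}$$

*Proof.* Multiply (1) by $c_{t+1}A$. □

**Seeds.** Each seed comes with a reference vector $u$ of length $\sqrt n$.

- The *PCA seed* is $v_0=0.3u$, where $u$ is a leading eigenvector of $A$ with a uniformly random sign.
- The *blind seed* is independent of $(x,W)$ and uniform on the sphere of radius $0.3\sqrt n$. Here $u$ is the normalized power iterate $(A+2I)^{k_n}v_0$, with $k_n=\lceil C_\beta\log n\rceil$ and $C_\beta$ large. For $\beta>1$ it is within $o_P(\sqrt n)$ of a leading eigenvector.

**Definition 1.** An *odd first-order method* is a finite list of vectors that begins with $u$. Each later vector is either $A$ times an earlier one, or $f(w_1,\dots,w_k)$ applied coordinatewise to earlier ones. Here $f:\mathbb R^k\to\mathbb R$ is Lipschitz and $f(-y)=-f(y)$. The instructions do not depend on $n$, and the last vector is the output.

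## 3 WHAT A SCHEDULE CAN COMPUTE

**Theorem 1 (Simulation).** *Fix $\beta\ge0$, an odd first-order method with output $z\in[-1,1]^n$, and $\varepsilon>0$. In each of the following settings there is a schedule with*

$$\limsup_{n\to\infty}\ n^{-1}\,\mathbb E\|v_T-z\|_2^2\le\varepsilon.$$

*(a) The schedule is signed. From the PCA seed it does not depend on $n$. From the blind seed it consists of $k_n+2$ steps depending only on $(n,\beta)$, followed by a schedule that does not depend on $n$.*

*(b) The seed is PCA, and every gain equals one prescribed $\lambda\in(0,\lambda_0)$, where $\lambda_0>0$ depends on $\beta$, the method and $\varepsilon$. The step sizes are positive and independent of $n$, but may exceed one.*

*Proof sketch.* Small steps of both signs generate the reversible flows $\dot h=AF(h)$ for odd $F$. Starting near the eigenvector, we reach a sparse field $\sigma$ with values in $\{-1,0,1\}$. Because $\sigma$ is discrete, a scalar function can read $w$ from $\sigma+\delta w$. We can therefore add $\delta w$, add a much smaller multiple of a function of $w$, and remove $\delta w$ again. The vectors that can be added in this way form a linear space closed under all first-order operations. A last high-gain step magnifies the perturbation and saturates the few coordinates where $\sigma\ne0$. Sections 4–5 give the full proof. □

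Write $\cos(v,x)=v^\top x/(\|v\|_2\|x\|_2)$, with value $0$ at $v=0$. For $\beta>1$ let $q_*\in(0,1)$ be the positive solution of $q=\mathbb E\tanh(\beta^2q+\beta\sqrt q\,Z)$, where $Z\sim\mathcal N(0,1)$.

**Corollary 1 (Bayes optimality without a correction).** *Let $\beta>1$ and $\varepsilon>0$. In each setting of Theorem 1, some schedule satisfies*

$$\liminf_n\mathbb E\cos^2(v_T,x)\ge q_*-\varepsilon,\qquad \limsup_n n^{-2}\,\mathbb E\big\|v_Tv_T^\top-\mathbb E[xx^\top\mid A]\big\|_F^2\le\varepsilon.$$

*No estimator has limiting expected squared cosine above $q_*$.*

**Corollary 2 (Spin-glass optimization).** *Let $\beta=0$. Consider a method as in Definition 1, except that its functions need not be odd and its first vector has i.i.d. square-integrable entries independent of $W$. Suppose its output $z\in[-1,1]^n$ has $z^\top Wz/(2n)\to e$ in probability. For every $\varepsilon>0$, in each setting of Theorem 1, some schedule satisfies*

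$$\limsup_n\mathbb E\big|v_T^\top Wv_T/(2n)-e\big|\le\varepsilon.$$

Incremental AMP has this form once its Onsager coefficients are replaced by their limits and its output is clipped. Montanari (2019) proves that its energy approaches the Sherrington–Kirkpatrick optimum, assuming that the Parisi measure has no overlap gap at all sufficiently low temperatures. Under that assumption the same holds for (1). Appendices C and D prove the corollaries.

## 4 REACHABLE FIELDS

Choose $\delta_n\to0$ so that $\mathcal E_n=\{\|A\|_{\rm op}\le\mu_*+\delta_n\}$ has probability tending to one. For a sequence of random vectors $w=(w_n)$ put

$$\|w\|^2=\limsup_n n^{-1}\,\mathbb E\big[\|w_n\|_2^2\,\mathbf 1_{\mathcal E_n}\big].$$

Sequences of finite norm, modulo null sequences, form a Banach space. Let $\mathcal F$ be the closure in it of the outputs of odd first-order methods. It is a linear space, closed under odd Lipschitz coordinatewise maps. For continuous $K$, the operator $K(A)$ acts on $\mathcal F$ with norm at most $\max_{|\mu|\le\mu_*}|K(\mu)|$.

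The next lemma collects the random-matrix input. Let $a^2=(1-\beta^{-2})_+$ with $a\ge0$, and let $U\sim\mathcal N(a,1-a^2)$.

**Lemma 2.** *We have $Au=\mu_*u$ in $\mathcal F$. Moreover:*

*(i) For $w\in\mathcal F$, $\|w\mathbf 1\{|w|>M\}\|\to0$ as $M\to\infty$.*

*(ii) For $w\in\mathcal F$, $\|\mathbf 1\{|A|\le\eta\}w\|\to0$ as $\eta\to0$.*

*(iii) Let $G$ be an odd step function with finitely many jumps, and put $\theta=\mathbb E[UG(U)]$. Then $G(u)\in\mathcal F$, and $\|\mathbf 1\{A\ge\mu_*-\eta\}(G(u)-\theta u)\|\to0$ as $\eta\to0$. In particular $e^{t(A-\mu_*)}G(u)\to\theta u$ as $t\to\infty$.*

The proof uses rotation invariance (Appendix A).

Let $\mathcal R\subset\mathcal F$ be the closure of the fields $cAv_T$, over constants $c>0$ and signed schedules independent of $n$. For the blind seed, these schedules are run after the initial steps specified in Appendix B.

A *test function* is an odd, smooth, compactly supported $F:\mathbb R\to\mathbb R$. Let $\Phi_F^t$ be the flow of $\dot h=AF(h)$ on $\mathcal F$. Let $\mathcal G$ be the group generated by these flows, the maps $e^{tA}$ for $t\in\mathbb R$, and positive scalings.

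**Lemma 3 (Available maps).** *(a) Every $g\in\mathcal G$, and every map $I+bA$ with $b\in\mathbb R$, sends $\mathcal R$ into itself.*

*(b) $u\in\mathcal R$.*

*(c) Every $g\in\mathcal G$ is bi-Lipschitz and has directional derivatives $Dg(h)r$, linear in $r$, which obey the chain rule. They are jointly continuous in $(h,r)$, and for flows in $(t,h,r)$.*

Appendix B gives the proof. Now define the *available directions* at $h$ by

$$\mathcal V(h)=\overline{\operatorname{span}}\,\big\{Dg(h)^{-1}AF(g(h)):\ g\in\mathcal G,\ F\text{ a test function}\big\}.\tag{3}$$

Each generator is the velocity obtained by applying $g$, flowing briefly, and undoing $g$.

**Lemma 4 (Small displacements).** *(a) If $w$ is a finite linear combination of generators in (3), there are $\Psi_\delta\in\mathcal G$ with $\Psi_\delta(h)=h+\delta w+o(\delta)$ as $\delta\to0$. They satisfy $D\Psi_\delta(h)^{-1}r_\delta\to r$ whenever $r_\delta\to r$.*

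*(b) If $h\in\mathcal R$ and $w\in\mathcal V(h)$, then $\operatorname{dist}(h+\delta w,\mathcal R)=o(\delta)$.*

*(c) Suppose that for every real $t$ some $g_t\in\mathcal G$ fixes $h$, with $Dg_t(h)$ a positive multiple of $e^{tA}$. Then $K(A)\mathcal V(h)\subset\mathcal V(h)$ for every continuous $K$.*

*Proof.* (a) Absorb the coefficients into the test functions, so that $w=\sum_jDg_j(h)^{-1}AF_j(g_j(h))$. Let $\Psi_\delta$ be the composition of the maps $g_j^{-1}\circ\Phi_{F_j}^\delta\circ g_j$. The expansion follows from the chain rule and

$$\Phi_F^\delta(y+\delta r)=y+\delta r+\delta AF(y)+O(\delta^2).$$

Also $D\Psi_\delta(h)^{-1}=D(\Psi_\delta^{-1})(\Psi_\delta(h))$. This is a finite product of derivatives covered by Lemma 3(c), and it is the identity at $\delta=0$.

(b) Approximate $w$ by finite combinations, and use (a) with Lemma 3(a).

(c) Replacing $g$ by $g\circ g_t$ multiplies a generator by $Dg_t(h)^{-1}$. Hence $\mathcal V(h)$ is invariant under every $e^{-tA}$. Exponentials span a dense subspace of $C[-\mu_*,\mu_*]$ by Stone–Weierstrass. □

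## 5 COMPUTING BESIDE A SPARSE MARKER

For $M>0$ define the *marker*

$$\sigma=\operatorname{sign}(u)\,\mathbf 1\{|u|>M\}\in\{-1,0,1\}^n.$$

Its squared norm is $\Pr(|U|>M)$, which is small for large $M$. Its coefficient in Lemma 2(iii) is $\theta=\mathbb E[|U|\mathbf 1\{|U|>M\}]>0$.

**Proposition 1 (The marker is reachable).** *$\sigma\in\mathcal R$.*

*Proof.* The space $\mathcal V(u)$ contains $AF(u)$ for every test function $F$. Since $U$ has no atoms, it contains $A\sigma$. The maps $e^{t(A-\mu_*)}$ fix $u$, so Lemma 4(c) gives $w=K(A)A\sigma\in\mathcal V(u)$ for every continuous $K$.

By Lemma 4(b) there are $h_\delta\in\mathcal R$ with $h_\delta=u+\delta w+o(\delta)$. One linear step now cancels the large eigenvector component:

$$\delta^{-1}(\mu_*+\theta\delta-A)h_\delta\ \longrightarrow\ \theta u+(\mu_*-A)w\qquad(\delta\downarrow0).$$

The left side lies in $\mathcal R$ by Lemma 3(a), so the limit does too. Take $p(\mu)=\mu(\mu_*-\mu)$ and $K=p/(p^2+\eta)$. As $p(A)u=0$, we obtain

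$$\theta u+\frac{p(A)^2}{p(A)^2+\eta}\,(\sigma-\theta u)\in\mathcal R.$$

By Lemma 2(ii)–(iii), $\sigma-\theta u$ has no spectral mass at either zero of $p$. The displayed vector therefore tends to $\sigma$ as $\eta\downarrow0$. □

**Proposition 2 (Every direction is available at the marker).** *$\mathcal V(\sigma)=\mathcal F$.*

*Proof.* Write $\mathcal V=\mathcal V(\sigma)$.

*Step 1: matrix products.* Choose a test function $S$ equal to $\sin(2\pi y)/(2\pi)$ on $[-2,2]$. Then $S(\sigma)=0$ and $S'(\sigma)=1$. So $\Phi_S^t$ fixes $\sigma$ and has derivative $e^{tA}$ there. By Lemma 4(c), $\mathcal V$ is invariant under every continuous $K(A)$.

*Step 2: scalar functions.* Let $f:\{-1,0,1\}\times\mathbb R\to\mathbb R$ be smooth and compactly supported in its second argument, with $f(-s,-y)=-f(s,y)$. We claim that

$$w\in\mathcal V\quad\Longrightarrow\quad f(\sigma,w)\in\mathcal V.\tag{4}$$

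By continuity we may assume that $w$ is a finite combination of generators. Take $\Psi_\delta$ from Lemma 4(a), and put

$$F_\delta(y)=\sum_{s\in\{-1,0,1\}}f\Big(s,\frac{y-s}{\delta}\Big).$$

These are uniformly bounded test functions with Lipschitz constants $O(1/\delta)$. Since $\Psi_\delta(\sigma)=\sigma+\delta w+o(\delta)$, we get $\|F_\delta(\Psi_\delta(\sigma))-F_\delta(\sigma+\delta w)\|\to0$.

For small $\delta$, the vector $F_\delta(\sigma+\delta w)$ equals $f(\sigma,w)$ at every coordinate with $|w_i|\le1/(2\delta)$. The other coordinates contribute $O(\delta)$ to the norm, by Chebyshev's inequality. Lemma 4(a) now gives

$$D\Psi_\delta(\sigma)^{-1}AF_\delta(\Psi_\delta(\sigma))\longrightarrow Af(\sigma,w).$$

The left side is a generator in (3), so $Af(\sigma,w)\in\mathcal V$. By Step 1, $A^2(A^2+\eta)^{-1}f(\sigma,w)\in\mathcal V$. Letting $\eta\downarrow0$ and using Lemma 2(ii) proves (4).

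*Step 3: functions of several vectors.* Let $\chi$ be a smooth even cutoff equal to one near zero. Apply (4) to $f(s,y)=\sin(y)\chi(y/L)$ and let $L\to\infty$. Since $\mathcal V$ is linear, it contains $\sin(\sum_j\xi_jw_j)$ for all $w_1,\dots,w_k\in\mathcal V$ and $\xi\in\mathbb R^k$.

Every odd continuous periodic function on $\mathbb R^k$ is a uniform limit of combinations of these sines, by Fejér's theorem. Periodizing with a growing period extends the conclusion to odd continuous functions of compact support. Lemma 2(i) extends it to odd Lipschitz functions. Thus $\mathcal V$ is closed under every coordinatewise operation in Definition 1.

*Step 4: the initial vector.* Taking $f(s,y)=s\chi(y)$ and $w=0$ in (4) gives $\sigma\in\mathcal V$. Step 1 and Lemma 2(iii) then give $\theta u\in\mathcal V$. So $\mathcal V$ contains $u$ and is closed under both operations of Definition 1. Being closed, it equals $\mathcal F$. □

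*Proof of Theorem 1(a).* Fix $\eta\in(0,1)$ and choose $M$ with $\|\sigma\|\le\eta$. The vector $w=\operatorname{artanh}((1-\eta)z)$ lies in $\mathcal F$. By Propositions 1–2 and Lemma 4(b), there are $\delta,c>0$ and a signed schedule ending at some $v$ such that

$$\|cAv-\sigma-\delta w\|\le\eta\delta.$$

Then $\tanh(cAv/\delta)$ is within $\eta$ of $\tanh(\sigma/\delta+w)$. The latter equals $(1-\eta)z$ wherever $\sigma=0$, and differs from it by at most $2$ elsewhere. Hence $\|\tanh(cAv/\delta)-z\|\le4\eta$.

Append one step with gain $c/\delta$ and damping $1-\eta$. Signed schedules keep $\|v_t\|_2\le\sqrt n$, so $\|v_T-z\|\le6\eta$. The same bound on $\|v_t\|_2$ makes the complement of $\mathcal E_n$ negligible. □

*Proof of Theorem 1(b).* Apply Lemma 1 with $c_0=1$ to the schedule from (a). It gives a fixed sequence of maps $h\mapsto h+b_jA\tanh(\kappa_jh)$ with $b_j>0$, followed by a readout $\tanh(\kappa h)$ that is close to $z$. By continuity we may assume that every $\kappa_j\ne0$.

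We replay this sequence at constant gain $\lambda$ by choosing new scales in (2). A move $c\to c'$ has positive step size exactly when $c/c'<1$. Suppose the current scale $c$ is bounded away from zero and infinity as $\lambda\downarrow0$, as it is initially.

1. If $c$ and $\kappa_j$ have the same sign, move to $-c$.
2. Move to $\lambda/\kappa_j$.
3. Move to $\lambda/\kappa_j+b_j$.

The first two moves reverse the sign of the scale, so their step sizes are positive. By (2) and $|\tanh y|\le|y|$, they change $h$ by $O(\lambda)\|h\|$. The third has step size tending to one and applies exactly the required map. It also leaves the scale of order one.

After the last map, use moves 1–2 to reach the scale $\lambda/\kappa$, and take a step with $\alpha=1$. This applies the readout and ends in the cube. The errors pass through finitely many fixed Lipschitz maps, so their total is $O(\lambda)$. □

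## 6 LIMITATIONS OF FROZEN AND MONOTONE UPDATES

The filtered iteration of Anonymous (2027) is $v\leftarrow v+\alpha P(A)(\tanh(\lambda Av)-v)$. When $P(A)$ is invertible, as it is there, its fixed points are the solutions of $v=\tanh(\lambda Av)$.

**Proposition 3 (A gap at every fixed point).** *For each $\beta>1$ there is $\Delta>0$ with the following property. Let $v$ be computed from $A$ and independent randomness, and suppose $v=\tanh(\lambda Av)$ for some real $\lambda$, which may depend on the data. Then $\limsup_n\mathbb E\cos^2(v,x)\le q_*-\Delta$.*

The proof compares this equation with the one that the Bayes estimate satisfies (Appendix C). With Corollary 1, it shows that a single schedule beats every such fixed-point estimator.

**Proposition 4 (A sign obstruction).** *Let $\beta=0$. From the PCA seed, every schedule independent of $n$ with $\alpha_t\in(0,1]$ and $\lambda_t\ge0$ has $\liminf_n n^{-1}\mathbb E\,v_T^\top Wv_T\ge0$. Some odd first-order output $z\in[-1,1]^n$ has $\limsup_n n^{-1}\mathbb E\,z^\top Wz<0$.*

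Theorem 1 therefore needs negative gains, as in (a), or long steps, as in (b). Appendix D gives the proof.

## 7 DISCUSSION

From a spectral start, and at fixed accuracy, one stored vector and two scheduled scalars compute everything in the cube that odd first-order methods compute. In this setting, memory and the Onsager term do not enlarge the set of attainable outputs, though they may greatly reduce the number of steps.

The construction nests many approximations, so its schedules may be very long and badly conditioned. They depend on $\beta$, and they use the seed only through $u$. We do not know whether damped steps with nonnegative gains suffice for Corollary 1, or whether Theorem 1(b) holds at the Bayes gain $\lambda=\beta$.

## A PROOF OF LEMMA 2

**Conventions.** All maps are odd, so conjugating by $\operatorname{diag}(x)$ lets us take $x=\mathbf 1$. Flipping $(v_0,u)$ together lets us take $x^\top u\ge0$. Neither change affects any error norm. The law of $(A,u)$ is then invariant under $(A,u)\mapsto(OAO^\top,Ou)$ for orthogonal $O$ fixing $x$.

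We use the semicircle law and the rank-one perturbation results of Benaych-Georges & Nadakuditi (2011). All eigenvalues except possibly the top one lie in $[-2-o_P(1),2+o_P(1)]$. By the rank-one resolvent identity, the spectral measure of $A$ at $x/\sqrt n$ converges to

$$\rho_\beta=a^2\delta_{\mu_*}+\frac{\rho_{\rm sc}(\mu)\,d\mu}{1-\beta\mu+\beta^2}.\tag{5}$$

*The reference vector.* For the PCA seed, $Au=\mu_*u$ in $\mathcal F$ is immediate. Consider the blind seed.

If $\beta>1$, its component on the top eigenvector is at least $\|v_0\|_2/n$ with probability tending to one. It suffices to choose $C_\beta$ with $((\mu_*+2)/4)^{k_n}\ge n^2$. If $\beta\le1$, the seed has positive limiting spectral mass in every interval $[2-\eta,2]$, so the power iterate concentrates at $2$.

In all cases (5) gives $x^\top u/n\to a$, using for $\beta>1$ that the top eigenvalue is simple and isolated. The component of $u$ in $x^\perp$ has a uniform direction. Hence the empirical law of $u$ converges to that of $U$.

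*(i).* It suffices to treat an output $w=w(A,u)$. For matrices of bounded norm, induction on the instructions gives $\|w\|_2\le C\sqrt n$ and

$$\|w(A,u)-w(A',u')\|_2\le C\big(\sqrt n\,\|A-A'\|_{\rm op}+\|u-u'\|_2\big).\tag{6}$$

Fix $(A,u)$ in $\mathcal E_n$, and draw $O$ from Haar measure on $SO(x^\perp)$. Each coordinate of $w(OAO^\top,Ou)$ is $C\sqrt n$-Lipschitz in $O$ for the Frobenius norm. On $SO(n-1)$, an $L$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-cnt^2/L^2}$ (Meckes, 2019, Chapter 5). So each coordinate has a bounded centered fourth moment.

Even permutations belong to $SO(x^\perp)$ and permute the coordinates of $w$. All coordinates thus have the same mean, which is bounded because $\|w\|_2\le C\sqrt n$. By invariance, $\mathbb E[\|w\|_4^4\mathbf 1_{\mathcal E_n}]\le Cn$. This proves (i).

*(ii).* Again take an output $w$. Let $\Pi=\mathbf 1\{|A|\le\eta^2\}$ and $\widehat\Pi=\mathbf 1\{|A|\le\eta\}$, and put $V=\operatorname{range}(\widehat\Pi)\cap x^\perp$. Let $R$ be Haar orthogonal on $V$ and the identity on $V^\perp$.

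The pair $(A',u')=(RAR^\top,Ru)$ has the law of $(A,u)$. Indeed, represent $(A,u)$ as an independent Haar rotation $O$ of $x^\perp$ applied to a copy $(A_0,u_0)$. Then $R=OR_0O^\top$, where $R_0$ is drawn from $A_0$ in the same way. The product $OR_0$ is again Haar and independent of that copy.

We have $\|A'-A\|_{\rm op}\le2\eta$ and $\|u'-u\|_2\le2\|\widehat\Pi u\|_2=o_P(\sqrt n)$. Equality in law and (6) give

$$\|\Pi w\|=\|\Pi R^\top w(A',u')\|\le\|\Pi R^\top\widehat\Pi w\|+C\eta.$$

Split $\widehat\Pi w$ into its component $w_V$ in $V$ and a multiple of $e=\widehat\Pi x/\|\widehat\Pi x\|_2$. Then $R^\top e=e$, and

$$\mathbb E_R\|\Pi R^\top w_V\|_2^2\le\frac{\operatorname{rank}\Pi}{\dim V}\|w\|_2^2,\qquad \|\Pi e\|_2^2=\frac{\|\Pi x\|_2^2}{\|\widehat\Pi x\|_2^2}.$$

Both ratios have limits $O(\eta)$, by the semicircle law and (5). Therefore $\|\Pi w\|=O(\sqrt\eta)$.

*(iii).* Since $U$ has no atoms, odd Lipschitz approximations show that $G(u)\in\mathcal F$. Put $x_\perp=x-(x^\top u/n)u$. Up to $o_P(\sqrt n)$,

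$$G(u)-\theta u=b_nx_\perp+\xi,$$

where $b_n=O_P(1)$ and $\xi$ is a function of $u$ orthogonal to both $x$ and $u$.

The spectral measure at $x_\perp/\sqrt n$ tends to $\rho_\beta-a^2\delta_{\mu_*}$, which has no atoms. Given $u$, the law of $A$ is invariant under rotations of $\{x,u\}^\perp$. So $\Pi=\mathbf 1\{A\ge\mu_*-\eta\}$ satisfies

$$\mathbb E[\|\Pi\xi\|_2^2\mid u]\le\|\xi\|_2^2\,\frac{\mathbb E[\operatorname{rank}\Pi\mid u]}{n-2}.$$

Both contributions vanish as $n\to\infty$ and then $\eta\to0$. □

## B PROOF OF LEMMA 3

*(a), Step 1: single steps.* Fix a scale $c>0$ and numbers $b\ne0$, $\kappa>0$. In Lemma 1 take $c'=c+|b|$ and gain $\operatorname{sign}(b)\kappa c$. The damping lies in $(0,1)$, and the normalized field undergoes the Lipschitz map

$$E_{b,\kappa}(h)=h+bA\tanh(\kappa h).$$

So $E_{b,\kappa}$ preserves $\mathcal R$. Positive scalings preserve $\mathcal R$ by definition. Since $\mathcal R$ is closed, pointwise limits of maps that preserve it also do so.

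By Lemma 2(i), $E_{b/\kappa,\kappa}\to I+bA$ pointwise as $\kappa\downarrow0$. Next, $(I+tA/N)^N\to e^{tA}$.

*Step 2: combinations of hyperbolic tangents.* Let $F=\sum_jb_j\tanh(\kappa_j\,\cdot)$ be a finite sum. The composition of the maps $E_{tb_j/N,\kappa_j}$ is $h+(t/N)AF(h)+O(N^{-2})$, uniformly in $h$. Its $N$th power therefore converges to the time-$t$ flow of $\dot h=AF(h)$.

*Step 3: all test functions.* The function $k(s)=\tanh(2e^s)-\tanh(e^s)$ is positive and decays at least exponentially at both ends. Its Fourier transform is thus real-analytic and not identically zero.

If a finite signed measure annihilates all translates of $k$, its Fourier transform vanishes off a discrete set. By continuity it vanishes everywhere, and the measure is zero. By Hahn–Banach, the translates span a dense subspace of $C_0(\mathbb R)$.

Substituting $y=e^s$ and using oddness, every test function $F$ is a uniform limit of the sums in Step 2. Their flows converge to $\Phi_F^t$ by Gronwall's inequality, which needs only the Lipschitz constant of $F$.

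*(b).* For the PCA seed, $Av_0=0.3\mu_*u$. For the blind seed, first take a zero-gain step that multiplies $v_0$ by $\tau=n^{-D}$. Then take $k_n$ steps with $\alpha=\lambda=1/2$, whose linear part is $(A+2I)/4$.

Put $B=\mu_*+1$ and use $\|\tanh y-y\|_2\le\|y\|_2^3$. On $\mathcal E_n$, for large $n$, the total deviation from the linear iteration is at most

$$k_nB^{k_n}\big(B^{k_n+1}\tau\sqrt n\big)^3=\tau^3n^{O(1)}.$$

The linear iterate has length at least $\tau2^{-k_n}\|\mathbf 1\{A\ge0\}v_0\|_2\ge\tau n^{-O(1)}$ with probability tending to one. These exponents do not depend on $D$. For large $D$, the state is therefore $\varrho_n(u+e)$, where $\|e\|_2=o_P(\sqrt n)$ and, with probability tending to one, $\varrho_n\ge n^{-D'}$ for a constant $D'$.

One more step, with gain $n^{D'+1}$ and damping $1-1/n$, produces $\operatorname{sign}(u)$ up to $o_P(\sqrt n)$. These are the $k_n+2$ initial steps of Theorem 1. Thus $A\operatorname{sign}(u)\in\mathcal R$. Applying $e^{t(A-\mu_*)}$ and Lemma 2(iii) gives $u\in\mathcal R$.

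*(c).* For a test function $F$ and any $L>0$,

$$\|\delta^{-1}\{F(h+\delta r)-F(h)\}-F'(h)r\|\le C|\delta|L^2+C\|r\mathbf 1\{|r|>L\}\|,$$

$$\|\{F'(\tilde h)-F'(h)\}r\|\le CL\|\tilde h-h\|+C\|r\mathbf 1\{|r|>L\}\|.$$

By Lemma 2(i), the map $h\mapsto F(h)$ has the jointly continuous directional derivative $F'(h)r\in\mathcal F$.

Along a trajectory $h_t$, let $r_t$ solve $\dot r_t=A[F'(h_t)r_t]$ with $r_0=r$. The first estimate, dominated convergence in $t$ and Gronwall's inequality give $D\Phi_F^t(h)r=r_t$. The second gives joint continuity in the same way. Flows are bi-Lipschitz, and the other generators of $\mathcal G$ are bounded invertible linear maps. The chain rule holds for Lipschitz maps with directional derivatives, so these properties pass to compositions. □

## C PROOFS OF COROLLARY 1 AND PROPOSITION 3

We use two published results for $\beta>1$, with the convention $x^\top u\ge0$.

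First, spectrally initialized Bayes AMP (Montanari & Venkataramanan, 2021) produces $m^k=\tanh(y^k)$, where

$$y^{k+1}=\beta Am^k-\beta^2(1-q_k)m^{k-1}\qquad(k\ge1).\tag{7}$$

The empirical law of $x\odot y^k$ converges in $W_2$ to $\mathcal N(\gamma_k,\gamma_k)$, with $\gamma_k\to\beta^2q_*$. Both $x^\top m^k/n$ and $\|m^k\|_2^2/n$ tend to $q_k$, and $q_k\to q_*$. We have replaced the Onsager coefficients by their deterministic limits, so $m^k$ is the output of an odd first-order method.

Second, $X=\mathbb E[xx^\top\mid A]$ satisfies $n^{-2}\mathbb E\|xx^\top-X\|_F^2\to1-q_*^2$ (Deshpande et al., 2017).

The corresponding error of $m^k(m^k)^\top$ tends to $1-q_k^2$. Orthogonality of conditional expectation then gives

$$n^{-2}\,\mathbb E\|X-m^k(m^k)^\top\|_F^2\to q_*^2-q_k^2.\tag{8}$$

Consequently every estimator $v$ satisfies

$$\limsup_n\big|\mathbb E\cos^2(v,x)-q_k\,\mathbb E\cos^2(v,m^k)\big|\le\sqrt{q_*^2-q_k^2}.\tag{9}$$

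*Proof of Corollary 1.* Apply Theorem 1 to $z=m^k$ with $k$ large, and use (8). The upper bound for arbitrary estimators follows from (9). □

*Proof of Proposition 3.* Put $b=\beta^2(1-q_*)>0$. By (8), the vectors $m^k$ for large $k$ are close to one another up to sign. Their positive overlaps with $x$ fix the sign. Hence (7) gives $\|\beta Am^k-y^k-bm^k\|\to0$ as $k\to\infty$.

Suppose that no $\Delta$ works. By (9) we can choose $k,n\to\infty$ and realizations of nonzero fixed points with the following property. For $\hat v=\pm\sqrt n\,v/\|v\|_2$, the empirical law of $(x\odot\hat v,\ x\odot A\hat v)$ converges in $W_2$ to that of

$$\Big(\frac{\tanh Y}{\sqrt{q_*}},\ \frac{Y+b\tanh Y}{\beta\sqrt{q_*}}\Big),\qquad Y\sim\mathcal N(\beta^2q_*,\beta^2q_*).$$

Each $\hat v$ is proportional to $f_\kappa(A\hat v)$ for some $\kappa>0$, where $f_\kappa(y)=\tanh(\kappa y)/\tanh\kappa$. Pass to a subsequence on which $\kappa$ converges in $[0,\infty]$, setting $f_0(y)=y$ and $f_\infty=\operatorname{sign}$. The functions converge locally uniformly away from zero, and $|f_\kappa(y)|\le\max(1,|y|)$. So the proportionality passes to the limit.

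The limit $\kappa=0$ is impossible because $\tanh Y$ is bounded. The limit $\kappa=\infty$ is impossible because $|\tanh Y|$ is not constant. In the remaining case,

$$\tanh y=C\tanh\{\kappa'(y+b\tanh y)\}\quad\text{for all real }y,$$

with $\kappa'>0$. Letting $y\to\infty$ gives $C=1$. Then $y=\kappa'(y+b\tanh y)$, which contradicts $b>0$. □

## D PROOFS OF COROLLARY 2 AND PROPOSITION 4

Here $\beta=0$ and we drop the sign convention, so the law of $(W,u)$ is invariant under the full orthogonal group.

**A coupling.** Let $(W',u')$ be another invariant pair with $W'$ GOE and $\|u'\|_2=\sqrt n$. We can couple the pairs so that $u'=u$ and

$$\|P(W-W')P\|_{\rm op}\to0\quad\text{in probability},\qquad P=I-uu^\top/n.\tag{10}$$

Given $u$, both compressions to $u^\perp$ have Haar eigenbases, which we take to be equal. By interlacing, both lists of ordered eigenvalues converge uniformly to the semicircle quantiles. This proves (10).

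*Proof of Corollary 2.* The method is Lipschitz in its seed. At an arbitrarily small cost in energy, we may thus assume that the seed's entries take finitely many values.

Write $u=\sqrt n\,g/\|g\|_2$ with $g$ standard Gaussian, and use (10) with $W'$ independent of $g$. Since $\|Wu-2u\|_2=o_P(\sqrt n)$,

$$\|W-PW'P-2uu^\top/n\|_{\rm op}\to0\quad\text{in probability}.\tag{11}$$

Partition $(0,\infty)$ into intervals whose probabilities under $|g_i|$ are those of the seed values. Let $\ell_i$ be the value assigned to $|g_i|$. Split each interval into two pieces that contribute equally to $\mathbb E|g_i|$. Put $s_i=\operatorname{sign}(g_i)$ on the first piece and $s_i=-\operatorname{sign}(g_i)$ on the second. Then $\mathbb E[g_i\mid s_i,\ell_i]=0$.

Run the method from $\ell$ on $\operatorname{diag}(s)W'\operatorname{diag}(s)$, which is GOE and independent of $(s,\ell)$. Multiply every vector of this run coordinatewise by $s$. The resulting recursion starts from $s\odot\ell$, multiplies by $W'$, and applies maps $(s,w)\mapsto sf(sw)$. These maps are jointly odd, and the energy is unchanged.

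Every vector $w$ in this recursion is a function of $(s,\ell,W')$. Given these variables, the $g_i$ are independent and centered with bounded variances. Hence $g^\top w/n$ and $g^\top W'w/n$ tend to zero. By (11), $\|Ww-W'w\|_2=o_P(\sqrt n)$. By induction, replacing $W'$ by $W$ changes every vector by $o_P(\sqrt n)$ and the energy by $o_P(1)$.

Finally, $s$ and $s\odot\ell$ lie in $\mathcal F$ by Lemma 2(iii). For bounded Lipschitz $f$, the map $sf(sw)$ has the odd Lipschitz extension $\frac{1+s}2f(w)-\frac{1-s}2f(-w)$, with $s$ clipped to $[-1,1]$. Unbounded $f$ follow by truncation and Lemma 2(i). The output computed with $W$ therefore lies in $\mathcal F$ and in the cube. Approximate it by a clipped odd first-order output, and apply Theorem 1. □

*Proof of Proposition 4.* Use (10) with $u'$ proportional to $(W'+2I)^kg$, where $k$ is fixed and $g$ is standard Gaussian and independent of $W'$. The normalizing factor converges to a constant. Also $\|(W'-2I)u'\|_2/\sqrt n\to d_k$, with $d_k\to0$. Thus $\|W-W'\|_{\rm op}\le2d_k+o_P(1)$.

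By (6), it is enough to treat recursions $v_{t+1}=f_t(v_t,W'v_t)$ from an independent Gaussian seed. Here each $f_t$ is smooth, odd, Lipschitz and nondecreasing in both arguments.

State evolution for such recursions (Celentano et al., 2020; Dandi et al., 2026) gives a limit $(V_t,H_t)_t$ in $W_2$ for the empirical law of $(v_t,W'v_t)_t$:

$$V_{t+1}=f_t(V_t,H_t),\qquad H_t=Z_t+\sum_{s<t}R_{ts}V_s,\qquad R_{ts}=\mathbb E\frac{\partial V_t}{\partial Z_s}.$$

The process $Z$ is centered Gaussian, independent of $V_0$, with covariance $C_{st}=\mathbb EV_sV_t$.

By induction, $V_t$ is odd and nondecreasing in $(V_0,Z_0,\dots,Z_{t-1})$, so $R_{ts}\ge0$. Nondecreasing functions of nonnegatively correlated Gaussians have nonnegative covariance (Pitt, 1982). A second induction therefore gives $C_{st}\ge0$. Gaussian integration by parts yields

$$\mathbb EV_tH_t=2\sum_{s<t}R_{ts}C_{st}\ge0.$$

For the second claim, take $z=\tanh(g-Wg)$ with an independent standard Gaussian seed $g$. The same identity gives $z^\top Wz/n\to2R_{10}C_{01}$, where now $R_{10}<0<C_{01}$. The proof of Corollary 2 turns this into an odd first-order output in the cube with arbitrarily close energy. □
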